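\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\m}{\mathfrak m}
\newcommand{\n}{\mathfrak n}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W_1}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\begin{frontmatter}

\title{Large-Population Limits of Endogenous Reinsurance Pricing: Convergence Rates and Equilibrium Selection}
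\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Stackelberg reinsurance-investment game of Hu and Kong, in which one reinsurer sets a premium for $N$ competing insurers, controls are constant, and insurer types lie in a compact set. Their convergence theorem states that subsequential limits of finite-player equilibria are mean field equilibria. It gives no rate and does not say which equilibria are limits.

We show that the mean field equilibrium outcome is unique, and the whole sequence converges, for all but countably many values of the reinsurer's risk aversion. Let $d_N$ be $1/N$ plus the Wasserstein distance between the empirical and limiting type laws. The equilibrium error is $O(\sqrt{d_N})$ for almost every risk aversion. Its average over any compact range of risk aversions on which reinsurance is strictly profitable is $O(d_N)$. Both orders are optimal, and neither needs concavity or a smooth type law. Conversely, after the compact type space is enlarged, every nonempty closed set of mean field equilibria is the exact limit set of a sequence of finite-player games. For independent types, under two nondegeneracy conditions and strict profitability, the premium converges in law to the maximizer of an explicit Gaussian process. In the family of examples computed by Hu and Kong, midpoint quantiles always select the highest equilibrium premium, whereas under independent sampling every equilibrium is almost surely a limit point.
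\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A reinsurer that quotes one premium to many insurers must weigh the margin on each treaty against the amount of risk it attracts. When the insurers are heterogeneous, this trade-off is not concave. A low premium that serves the whole market and a high premium that serves part of it can be equally good. A mean field model of such a market is useful only if one knows how far its equilibria are from those of the finite market, and which of them the finite market approaches.

Strategic premium setting by a reinsurer facing one insurer is studied in \cite{ChenShen2019,LiYoung2022}, and \cite{BaiEtAl2022} adds competition between two insurers. Large populations are usually treated by the mean field game theory of \cite{LasryLions2007,HuangMalhameCaines2006}. Constant equilibria under relative performance concerns are obtained in \cite{LackerZariphopoulou2019} for investors and in \cite{BoWangZhou2024} for insurers.

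A second strand of work concerns the passage to the limit. For general Stackelberg games, \cite{BensoussanEtAl2025} quantifies how nearly the mean field solution is an equilibrium of the finite game. An estimate of that kind does not locate the exact finite-player equilibria. For nonconvex mean field control, \cite{CardaliaguetSouganidis2022,CardaliaguetEtAl2023} obtain rates for the optimizers on an open dense set of initial conditions. In Nash games with several mean field equilibria, each one is typically a limit of approximate equilibria \cite{Lacker2020}, but some may fail to be limits of exact equilibria \cite{NutzEtAl2020}. Selection results for linear-quadratic games are given in \cite{DelarueFoguen2020,CecchinDianetti2026}.

The closest work is that of Hu and Kong \cite{HuKong2026}, whose model we use. They solve the finite-player and mean field games in constant controls. For a compact type space, they prove that every weak limit point of the finite-player equilibrium type-control distributions comes from a mean field equilibrium \cite[Theorem~4.8]{HuKong2026}. Their later paper \cite{HuKong2026b} extends this subsequential statement to several pricing classes. Neither theorem has a rate or a converse. The conclusion of \cite{HuKong2026} leaves uniqueness and selection open, and asks in particular whether two approximations of the same type law can lead to different equilibria.

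We strengthen \cite[Theorem~4.8]{HuKong2026} in three ways. First, we make it quantitative (Theorem~\ref{thm:main}). Let $\kappa$ be the reinsurer's risk aversion, and let $d_N$ be $1/N$ plus the Wasserstein distance between the type laws. For every compactly supported type law, the equilibrium outcome is unique outside a countable set of $\kappa$, and the error is $O(\sqrt{d_N})$ for almost every $\kappa$. If reinsurance is strictly profitable at $\kappa_0$, the error integrated over $\kappa\in(0,\kappa_0]$ is $O(d_N)$. Both orders are optimal. The linear rate comes from comparing the reinsurer's objectives in total variation with respect to the premium.

Second, we prove a converse for exact equilibria (Theorem~\ref{thm:converse}). For every compactly supported type law and every $\kappa$, any nonempty closed set of mean field equilibria is the limit set of some approximating sequence, whose types lie in a larger compact space. This answers the question above affirmatively.

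Third, we identify the limit for natural approximations. Suppose that reinsurance is strictly profitable, that the retention thresholds carry no mass at optimal premiums, and that a variance condition holds. Then independent types lead to a Gaussian selection rule (Theorem~\ref{thm:random}). We verify these conditions for the examples of \cite[Section~5.2]{HuKong2026} and explain the behavior observed there under midpoint quantiles and independent sampling (Theorem~\ref{thm:theta}).

Section~\ref{sec:model} recalls the two games. Section~\ref{sec:rates} contains the rates, and Section~\ref{sec:selection} the converse and the selection rule. Section~\ref{sec:examples} treats two explicit families, and Section~\ref{sec:conclusion} concludes. Proofs are given in the appendices.

\section{Finite-Player and Mean Field Stackelberg Games}
\label{sec:model}

\subsection{Model Formulation and Equilibrium Concept}

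An insurer's type is a vector
\[
z=(x,\eta,a,\gamma,\theta,v^0,v,\mu,\sigma^0,\sigma),
\]
with $x,\mu\in\mathbb R$, $\theta\in[0,1]$, and all other entries positive. The entries are the initial wealth, the safety loading, the expected claim rate, the risk tolerance, the relative performance weight, the common and idiosyncratic claim volatilities, and the three coefficients of the insurer's risky asset. A \emph{type space} $\cZ$ is a compact set of types. We regard the entries as functions on $\cZ$ and write $\ip{\n}{f}=\int f\,d\n$.

In the game with $N\ge2$ insurers, the reinsurer chooses a premium $p\ge0$ and an investment $\pi^L\in\mathbb R$. Insurer $i$ then chooses a retention $q^i\in[0,1]$ and an investment $\pi^i\in\mathbb R$. All controls are constant on $[0,T]$, and the wealth processes are
\begin{align*}
dX^i_t&=\big(\eta^ia^i-(1-q^i)(p-a^i)\big)dt+q^i(v^{i,0}dW^0_t+v^idW^i_t)+\pi^i(\mu^idt+\sigma^{i,0}dB^0_t+\sigma^idB^i_t),\\
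dX^L_t&=\frac1N\sum_{i=1}^N(1-q^i)\big((p-a^i)dt+v^{i,0}dW^0_t+v^idW^i_t\big)+\pi^L(\mu^Ldt+\sigma^{L,0}dB^0_t+\sigma^LdB^L_t),
\end{align*}
where the Brownian motions are independent. Insurer $i$ maximizes $\mathbb E[-\exp(-(X^i_T-\theta^i\overline X_T)/\gamma^i)]$, where $\overline X_T$ is the insurers' average terminal wealth. The reinsurer maximizes $\mathbb E[-\exp(-\kappa X^L_T)]$. Its risk aversion $\kappa>0$ is $1/\gamma^L$ in the notation of \cite{HuKong2026}. In a \emph{Stackelberg--Nash equilibrium}, the insurers play a Nash equilibrium given $(p,\pi^L)$, and $(p,\pi^L)$ is optimal against this response. We denote by $\m^N$ the empirical law of the $N$ types.

In the mean field game, the type of a representative insurer has law $\m$ on $\cZ$. This insurer takes $\overline X_T$ as given, and in equilibrium $\overline X_T$ is the conditional mean of its terminal wealth given $(W^0,B^0)$. In the equation for $X^L$, the averages become integrals against $\m$ and the terms in $W^i$ disappear.

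\subsection{Follower Responses and the Leader's Reduced Problem}

Let $\Pi$ be the projection onto $[0,1]$, and put
\[
s=\frac{(v^0)^2+v^2}{\gamma},\qquad b=\frac{\theta v^0}{\gamma},\qquad \beta=\frac{\theta v^2}{\gamma s},\qquad s^N=s\Big(1-\frac\beta N\Big).
\]
On $\cZ$ we have
\begin{equation}
\label{eq:rho}
\frac{v^0b}{s}\le\frac{v^0b}{s^N}\le\rho:=\max_{\cZ}\frac{(v^0)^2}{(v^0)^2+v^2/2}<1 .
\end{equation}
The next proposition collects what we need from \cite[Sections~2 and~3]{HuKong2026}.

\begin{proposition}[Hu and Kong]
\label{prop:HK}
For each $p\ge0$, the insurers in either game have a unique constant equilibrium response. As functions of the type, the retentions are $q^N_p=\Pi(I^N_p)$ and $q_p=\Pi(I_p)$, where
\[
I^N_p=\frac{p-a+bV^N(p)}{s^N},\qquad I_p=\frac{p-a+bV(p)}{s},
\]
and $V^N(p)$, $V(p)$ are the unique solutions of
\begin{equation}
\label{eq:fixed}
V^N(p)=\ip{\m^N}{v^0q^N_p},\qquad V(p)=\ip{\m}{v^0q_p}.
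\end{equation}
Both $V^N$ and $V$ are Lipschitz and nondecreasing. The finite-player investments are determined by
\begin{equation}
\label{eq:pi}
\pi^N=\frac{\gamma\mu+\theta\sigma^0\Sigma^N}{(\sigma^0)^2+\sigma^2(1-\theta/N)},\qquad \Sigma^N=\ip{\m^N}{\sigma^0\pi^N},
\end{equation}
and the mean field investments $\pi$ by the same equations with $\m$ in place of $\m^N$ and without the term $\theta/N$.

The reinsurer's optimal investment is the same constant in both games. A premium is optimal if and only if it maximizes $\cJ^N_\kappa=R^N-\kappa S^N$, respectively $\cJ_\kappa=R-\kappa S$. Here, with $c^N_p=1-q^N_p$ and $c_p=1-q_p$,
\begin{align*}
R^N(p)&=\ip{\m^N}{(p-a)c^N_p}, & R(p)&=\ip{\m}{(p-a)c_p},\\
U^N(p)&=\ip{\m^N}{v^0c^N_p}, & U(p)&=\ip{\m}{v^0c_p},\\
S^N(p)&=\tfrac12U^N(p)^2+\tfrac1{2N}\ip{\m^N}{(vc^N_p)^2}, & S(p)&=\tfrac12U(p)^2 .
\end{align*}
Finally, $V(p)=0$ exactly for $p\le p^{\min}:=\operatorname{ess\,inf}a$, and $U(p)=0$ exactly for $p\ge p^{\max}:=\operatorname{ess\,sup}\big(a+s-b\ip{\m}{v^0}\big)$. Moreover $p^{\min}<p^{\max}$.
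\end{proposition}

By \eqref{eq:rho} and \eqref{eq:fixed}, the Lipschitz constant of $V$ is at most $\max_{\cZ}(v^0/s)/(1-\rho)$. Put $\underline p=\min_{\cZ}a$ and $\bar p=\max_{\cZ}(a+s)$. In both games, every type in $\cZ$ cedes fully for $p\le\underline p$ and retains fully for $p\ge\bar p$. The objectives increase strictly while all risk is ceded and vanish once none is. All equilibrium outcomes are therefore represented by the compact sets
\[
\cP^N_\kappa=\argmax_{[\underline p,\bar p]}\cJ^N_\kappa,\qquad \cP_\kappa=\argmax_{[p^{\min},p^{\max}]}\cJ_\kappa .
\]
In the second set, the equivalent no-trade premiums $p\ge p^{\max}$ are identified with $p^{\max}$. The type-control distributions at premium $p$ are
\[
\Lambda^N_p=\m^N\circ(\mathrm{id},q^N_p,\pi^N)^{-1},\qquad \Lambda_p=\m\circ(\mathrm{id},q_p,\pi)^{-1}.
\]

The mean field value of the premium problem is
\[
\Phi(\kappa)=\max_{[\underline p,\bar p]}(R-\kappa S),\qquad\kappa\in\mathbb R .
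\]
It is convex, Lipschitz, nonincreasing and nonnegative. We say that reinsurance is \emph{strictly profitable} at $\kappa$ if $\Phi(\kappa)>0$.

\begin{remark}
\label{rem:profit}
If $p^{\max}>\operatorname{ess\,sup}a$, then $\Phi(\kappa)>0$ for every $\kappa$. Indeed, as $p\uparrow p^{\max}$, the ratio $R(p)/U(p)$ stays above a positive constant, while $U(p)$ is positive and tends to zero. The condition holds if $a$ is constant, if $v^0$ is constant, or if $\theta=0$.
\end{remark}

\section{Rates of Convergence to the Mean Field Game}
\label{sec:rates}

\subsection{Stability of the Leader's Objective}

For a function $f$ on $[\underline p,\bar p]$, let $\TV(f)$ be its total variation and $\|f\|=\sup|f|+\TV(f)$. Let $\cW$ be the Wasserstein distance of order one. We measure the distance between the two markets by
\[
d_N=\frac1N+\cW(\m^N,\m),\qquad
\Delta_N=\frac1N+\sum_{g\in\{1,a,v^0\}}\TV\big(p\mapsto\ip{\m^N-\m}{g\,q_p}\big).
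\]
Since $\cZ$ is compact, $\m^N\Rightarrow\m$ is equivalent to $d_N\to0$. The quantity $\Delta_N$ serves to avoid a dependence on the dimension when types are random.

\begin{proposition}[Stability in total variation]
\label{prop:stability}
There is a constant $C$, depending only on $\cZ$, such that the following hold for all $\m$, $N\ge2$ and $\m^N$.
\begin{enumerate}
\item[(i)] $\Delta_N\le Cd_N$. If the types are independent with law $\m$, then $\mathbb E\Delta_N\le CN^{-1/2}$.
\item[(ii)] Each of $\sup_{z,p}|q^N_p-q_p|$, $\|V^N-V\|$, $\|U^N-U\|$, $\|R^N-R\|$ and $\|S^N-S\|$ is at most $C\Delta_N$.
\item[(iii)] $\cW(\Lambda^N_p,\Lambda_{p'})\le C\big(d_N+|U(p)-U(p')|\big)$ for all $p,p'\in[\underline p,\bar p]$.
\end{enumerate}
\end{proposition}

\begin{proof}
See \ref{app:stability}.
\end{proof}

The slopes of the two objectives need not be uniformly close, because they can jump at the insurers' thresholds. Proposition~\ref{prop:stability} says that they are close in $L^1$. The next lemma turns this into a bound on maximizers.

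\begin{lemma}
\label{lem:interp}
Let $R_0,R_1,S_0,S_1$ be Lipschitz on $[\underline p,\bar p]$, with $S_0$ and $S_1$ nonincreasing. For $j=0,1$, let $p_j(\kappa)$ maximize $R_j-\kappa S_j$. Then $S_j(p_j(\kappa))$ is independent of the choice of maximizer for all but countably many $\kappa$, and for every $\kappa_0>0$,
\[
\int_0^{\kappa_0}\big|S_1(p_1(\kappa))-S_0(p_0(\kappa))\big|\,d\kappa\le\|R_1-R_0\|+\kappa_0\|S_1-S_0\| .
\]
\end{lemma}

\begin{proof}
See \ref{app:interp}.
\end{proof}

When $S_0=S_1$ is linear, this is a form of the known fact that passing to the slope of the least concave majorant is an $L^1$ contraction; compare \cite{CrandallTartar1980}. Our proof combines monotone comparative statics \cite{Topkis1978} with the envelope formula \cite{MilgromSegal2002}.

\subsection{Convergence of Stackelberg Equilibria}

We compare the worst pair of equilibria. With both maxima taken over $p\in\cP^N_\kappa$ and $p^*\in\cP_\kappa$, define
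\[
e_N(\kappa)=\max\cW(\Lambda^N_p,\Lambda_{p^*}),\qquad
r_N(\kappa)=\max\Big\{|p-p^*|+\sup_{\cZ}|q^N_p-q_{p^*}|\Big\}.
\]
Both are upper semicontinuous, hence measurable, in $\kappa$ and the $N$ types.

\begin{theorem}[Generic uniqueness and rates]
\label{thm:main}
Let $\m$ be any probability measure on a type space $\cZ$.
\begin{enumerate}
\item[(i)] The set $\mathcal E$ of those $\kappa>0$ for which $\cP_\kappa$ has more than one point is at most countable. If $\kappa\notin\mathcal E$ and $\m^N\Rightarrow\m$, then $e_N(\kappa)\to0$.
\item[(ii)] For Lebesgue almost every $\kappa>0$, there is $C=C(\cZ,\m,\kappa)$ such that
\[
e_N(\kappa)\le C\sqrt{d_N}.
\]
\item[(iii)] If $\kappa_0>0$ and $\Phi(\kappa_0)>0$, there is $C=C(\cZ,\kappa_0,\Phi(\kappa_0))$ such that
\[
\int_0^{\kappa_0}e_N(\kappa)\,d\kappa\le Cd_N,\qquad\int_0^{\kappa_0}r_N(\kappa)\,d\kappa\le C\Delta_N .
\]
\end{enumerate}
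The bounds in (ii) and (iii) hold for every $N\ge2$ and every choice of $N$ types in $\cZ$.
\end{theorem}

\begin{proof}
See \ref{app:main}.
\end{proof}

The law $\m$ may have atoms, the optimal premium may lie at a kink of $\cJ_\kappa$, and the range of integration may contain points of $\mathcal E$, at which the equilibrium jumps. Proposition~\ref{prop:sharp} below shows that neither bound on $e_N$ can be improved in order. For random types, part (iii) and Proposition~\ref{prop:stability}(i) give a dimension-free rate for premiums and retentions.

\begin{corollary}
If the types are independent with law $\m$ and $\Phi(\kappa_0)>0$, then
\[
\mathbb E\int_0^{\kappa_0}r_N(\kappa)\,d\kappa\le CN^{-1/2}.
\]
\end{corollary}

\section{Selection among Mean Field Equilibria}
\label{sec:selection}

We now fix $\kappa>0$. The case of interest is $\kappa\in\mathcal E$.

\subsection{Attainability of Mean Field Equilibria}

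\begin{theorem}[Converse of the convergence theorem]
\label{thm:converse}
Let $\m$ be any probability measure on a type space $\cZ$, and let $\kappa>0$. There is a type space $\cZ'\supset\cZ$ with the following property. For every nonempty closed set $\cK\subset\cP_\kappa$, there are $N$-player games with types in $\cZ'$ and $\m^N\Rightarrow\m$ such that, for every choice of $p^N\in\cP^N_\kappa$, the set of limit points of $(p^N)$ is $\cK$ and the set of weak limit points of $(\Lambda^N_{p^N})$ is $\{\Lambda_p:p\in\cK\}$.
\end{theorem}

\begin{proof}
See \ref{app:converse}.
\end{proof}

The construction adds a vanishing fraction of insurers of two auxiliary types and changes the claim volatilities by a vanishing amount. The auxiliary insurers give the reinsurer's objective a corner at the desired premium. Taking $\cK$ to be one point shows that every mean field equilibrium is a limit of exact equilibria.

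Distinct points of $\cP_\kappa$ have distinct type-control distributions, by the first step in \ref{app:main}. Theorems~\ref{thm:main} and~\ref{thm:converse} therefore give an exact criterion.

\begin{corollary}
The equilibrium type-control distributions converge for every type space, every sequence $\m^N\Rightarrow\m$ on it, and every choice of equilibria if and only if $\kappa\notin\mathcal E$.
\end{corollary}

\subsection{First-Order Selection and Random Types}

For a given approximation, a tie between optimal premiums is decided by the leading term of $\cJ^N_\kappa-\cJ_\kappa$. We compute this term under the following condition.

\begin{assumption}
\label{ass:reg}
$\Phi(\kappa)>0$, and $\m(I_p\in\{0,1\})=0$ for every $p\in\cP_\kappa$.
\end{assumption}

Let $A_p=\{0<I_p<1\}$ be the set of types that retain partially, and define
\[
\ell_p=p-a-\kappa U(p)v^0,\qquad K_p=\ip{\m}{\ind_{A_p}v^0b/s}\le\rho,\qquad
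\lambda_p=\frac{\ip{\m}{\ind_{A_p}\ell_p\,b/s}}{1-K_p}.
\]
The function $\ell_p$ is the reinsurer's risk-adjusted margin on each type. The number $\lambda_p$ is the cost to the reinsurer of one more unit of retained common exposure, after the other insurers have reacted. Put
\begin{equation}
\label{eq:phichi}
\phi_p=\ell_pc_p-\lambda_pv^0q_p,\qquad
\chi(p)=-\ip{\m}{\ind_{A_p}(\ell_p+\lambda_pv^0)\beta q_p}-\frac\kappa2\ip{\m}{(vc_p)^2}.
\end{equation}

\begin{proposition}[First-order expansion]
\label{prop:expansion}
Let Assumption~\ref{ass:reg} hold, let $\m^N\Rightarrow\m$, and let $p_N\to p\in\cP_\kappa$. Then
\[
\cJ^N_\kappa(p_N)-\cJ_\kappa(p_N)=\ip{\m^N-\m}{\phi_{p_N}}+\frac{\chi(p)}N+o(\Delta_N).
\]
\end{proposition}

\begin{proof}
See \ref{app:expansion}.
\end{proof}

The first term reflects the composition of the population. The second comes from each insurer's weight in the average wealth and from undiversified claim risk. For independent types the first term dominates.

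\begin{theorem}[Selection under independent sampling]
\label{thm:random}
Let Assumption~\ref{ass:reg} hold, and suppose that
\begin{equation}
\label{eq:nondeg}
\Var_\m(\phi_p-\phi_{p'})>0\qquad\text{for all distinct }p,p'\in\cP_\kappa .
\end{equation}
Let the $N$-player game use the first $N$ terms of an i.i.d.\ sequence with law $\m$. Then the centered Gaussian process $G$ on $\cP_\kappa$ with covariance $\Cov_\m(\phi_p,\phi_{p'})$ has a continuous version with an almost surely unique maximizer $\xi$, and the following hold.
\begin{enumerate}
\item[(i)] For every measurable choice $p^N\in\cP^N_\kappa$, the pair $(p^N,\Lambda^N_{p^N})$ converges in law to $(\xi,\Lambda_\xi)$.
\item[(ii)] Almost surely, each point in the support of the law of $\xi$ is a limit point of every sequence $p^N\in\cP^N_\kappa$.
\item[(iii)] If $\kappa\in\mathcal E$, then almost surely no such sequence converges. If $\cP_\kappa$ has exactly two points, then $\xi$ takes each with probability $1/2$.
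\end{enumerate}
\end{theorem}

\begin{proof}
See \ref{app:random}.
\end{proof}

Once Proposition~\ref{prop:expansion} is available, the proof of (i) follows the usual argument for sample optimization problems; see \cite{KimPollard1990,Shapiro1991}.

\section{Explicit Illustrations}
\label{sec:examples}

\subsection{Heterogeneous Risk Tolerance}

In this subsection $\theta=0$, $a=1$ and $(v^0)^2=v^2=1/2$, and only $\gamma$ varies across insurers. For $y=p-1\ge0$,
\begin{equation}
\label{eq:gammafamily}
\cJ_\kappa(1+y)=y\,\bar c(y)-\frac\kappa4\,\bar c(y)^2,\qquad\bar c(y)=\ip{\m}{(1-\gamma y)_+},
\end{equation}
and $\cJ_\kappa(p)<0$ for $p\le1$. By Remark~\ref{rem:profit}, reinsurance is strictly profitable at every $\kappa$.

\begin{proposition}[Sharpness]
\label{prop:sharp}
In this family the following hold.
\begin{enumerate}
\item[(i)] For every $\kappa>0$ and every nonempty compact set $\cK\subset(1,\infty)$, there is a compactly supported type law with $\cP_\kappa=\cK$.
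\item[(ii)] Let $\gamma$ be uniform on $[1,2]$ and let $\kappa>8/3$. Then $\cP_\kappa$ is a single point, and there are populations with risk tolerances in $[1,2]$ such that $d_N\to0$ and $\liminf_Ne_N(\kappa)/\sqrt{d_N}>0$.
\item[(iii)] One always has $e_N(\kappa)\ge\cW(\m^N,\m)$. If $\m^N=\m$ is a point mass, then $\liminf_NN\int_0^{\kappa_0}e_N(\kappa)\,d\kappa>0$ for every $\kappa_0>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
See \ref{app:sharp}.
\end{proof}

By (i), the set $\mathcal E$ can be nonempty, and the limit set in Theorem~\ref{thm:converse} can be an interval or a Cantor set. By (ii), the linear rate cannot hold pointwise for almost every $\kappa$ uniformly over populations. By (iii), both terms of $d_N$ are needed.

\subsection{Heterogeneous Relative Performance Concerns}

\begin{theorem}
\label{thm:theta}
Suppose that only $\theta$ varies across insurers, and that it has a density $f_\theta$ on $[0,1]$ which is of bounded variation and bounded away from zero. Let $F$ be its distribution function, and let $\kappa>0$.
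\begin{enumerate}
\item[(i)] If insurer $i$ in the $N$-player game has $\theta^i=F^{-1}((i-\frac12)/N)$, then every sequence $p^N\in\cP^N_\kappa$ converges to $\max\cP_\kappa$.
\item[(ii)] Assumption~\ref{ass:reg} and \eqref{eq:nondeg} hold, and the law of $\xi$ in Theorem~\ref{thm:random} has support $\cP_\kappa$. Under i.i.d.\ sampling, the set of limit points of every sequence $p^N\in\cP^N_\kappa$ is therefore almost surely $\cP_\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
See \ref{app:theta}.
\end{proof}

The piecewise constant densities of \cite[Section~5.2]{HuKong2026} satisfy these hypotheses. For one of them, at a critical risk aversion, Hu and Kong find numerically two optimal premiums, near $1.229$ and $1.294$. Their midpoint populations move toward the higher one, while some of their i.i.d.\ populations move between the two. Part (i) shows that the first observation is an instance of a general rule. If these two premiums are the only maximizers, part (ii) and Theorem~\ref{thm:random} show that under sampling the switching never stops and each premium has limiting probability $1/2$. Neither statement needs a larger type space.

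\section{Conclusion}
\label{sec:conclusion}

In the constant-control model of \cite{HuKong2026} with compact types, convergence of the whole sequence of equilibria can fail only at countably many values of the reinsurer's risk aversion. The error has order at most $\sqrt{d_N}$ almost everywhere, and at most $d_N$ on average over a strictly profitable range. At an exceptional value, the type law places no restriction on the limit beyond its being an equilibrium.

Some questions remain. We have proved the linear rate only where reinsurance is strictly profitable. Theorem~\ref{thm:converse} enlarges the type space, and we do not know in general which equilibria can be reached with types in the support of $\m$. Theorem~\ref{thm:random} excludes mass at the retention thresholds. Finally, Lemma~\ref{lem:interp} uses the order of the real line, so the model of \cite{HuKong2026b}, with several premiums, needs another argument.

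\appendix

\section{Proofs in Section~\ref{sec:rates}}

\subsection{Proof of Proposition~\ref{prop:stability}}
\label{app:stability}

Here $C$ depends only on $\cZ$. We first show that if $f,g$ are Lipschitz on $[\underline p,\bar p]$ and $f$ is nondecreasing, then
\begin{equation}
\label{eq:projection}
\TV(\Pi\circ f-\Pi\circ g)\le\TV(f-g)+4\sup|f-g| .
\end{equation}
Almost everywhere,
\[
(\Pi\circ f-\Pi\circ g)'=\ind_{(0,1)}(g)\,(f'-g')+\big(\ind_{(0,1)}(f)-\ind_{(0,1)}(g)\big)f'.
\]
The two indicators can differ only where $f$ is within $\sup|f-g|$ of $\{0,1\}$. Since $f$ is nondecreasing, a change of variables bounds the integral of $f'$ over this set by $4\sup|f-g|$. This proves \eqref{eq:projection}.

\emph{Part (i).} The functions $1/s$, $a/s$ and $b/s$ are Lipschitz on $\cZ$, and $\|V\|\le C$. Hence $\|I_\cdot(z)-I_\cdot(z')\|\le C|z-z'|$. By \eqref{eq:projection}, for $g\in\{1,a,v^0\}$,
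\[
\TV\big(g(z)q_\cdot(z)-g(z')q_\cdot(z')\big)\le C|z-z'| .
\]
Integrating against an optimal coupling of $\m^N$ and $\m$ gives $\Delta_N\le Cd_N$.

Each total variation in $\Delta_N$ also equals $\int|\ip{\m^N-\m}{g\,\partial_pq_p}|\,dp$. The function $\partial_pq_p=\ind_{(0,1)}(I_p)(1+bV'(p))/s$ is deterministic and bounded by $C$. For independent types, the integrand therefore has mean at most $CN^{-1/2}$.

\emph{Part (ii).} We use the identities
\begin{align}
V^N(p)-V(p)&=\ip{\m^N}{v^0(q^N_p-q_p)}+\ip{\m^N-\m}{v^0q_p},\label{eq:dV}\\
I^N_p-I_p&=\frac b{s^N}\big(V^N(p)-V(p)\big)+\Big(\frac s{s^N}-1\Big)I_p .\label{eq:dI}
\end{align}
As a function of $p$, the last term of \eqref{eq:dI} has norm at most $C/N$ for each type. The last term of \eqref{eq:dV} vanishes at $\underline p$, so its supremum and its total variation are at most $\Delta_N$. Since $\Pi$ is $1$-Lipschitz, \eqref{eq:rho} gives $|V^N-V|\le\rho|V^N-V|+C\Delta_N$. Thus $V^N-V$, $I^N_p-I_p$ and $q^N_p-q_p$ are uniformly bounded by $C\Delta_N$.

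Now \eqref{eq:projection} and \eqref{eq:dI} give, for each type,
\[
\TV(q^N_\cdot-q_\cdot)\le\frac b{s^N}\TV(V^N-V)+C\Delta_N .
\]
Inserting this in \eqref{eq:dV} yields $\TV(V^N-V)\le\rho\TV(V^N-V)+C\Delta_N$. Hence $\TV(V^N-V)$ and $\TV(q^N_\cdot-q_\cdot)$ are at most $C\Delta_N$.

For $g\in\{1,a,v^0\}$, the function
\[
p\mapsto\ip{\m^N}{gc^N_p}-\ip{\m}{gc_p}=\ip{\m^N-\m}{g}-\ip{\m^N-\m}{gq_p}-\ip{\m^N}{g(q^N_p-q_p)}
\]
therefore has total variation at most $C\Delta_N$. It vanishes at $\bar p$, so its norm is at most $C\Delta_N$. This is the bound for $U^N-U$ when $g=v^0$. The bounds for $R^N-R$ and $(U^N)^2-U^2$ follow from $\|f_1f_2\|\le\|f_1\|\|f_2\|$. The remaining term of $S^N$ is monotone and bounded by $C/N$.

\emph{Part (iii).} Equation \eqref{eq:pi} is a scalar linear fixed-point equation for $\Sigma^N$. Its slope is bounded away from one, as in \eqref{eq:rho}, and its coefficients are within $Cd_N$ of their mean field values. Hence $\sup_\cZ|\pi^N-\pi|\le Cd_N$. The functions $q_p$ and $\pi$ are $C$-Lipschitz on $\cZ$. An optimal coupling of the types, together with (i) and (ii), gives $\cW(\Lambda^N_p,\Lambda_p)\le Cd_N$. Finally, $q_p-q_{p'}$ has one sign on $\cZ$, so
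\begin{equation}
\label{eq:L1}
\cW(\Lambda_p,\Lambda_{p'})\le\ip{\m}{|q_p-q_{p'}|}\le\frac{|U(p)-U(p')|}{\min_\cZ v^0}.
\end{equation}
The triangle inequality completes the proof.

\subsection{Proof of Lemma~\ref{lem:interp}}
\label{app:interp}

Put $\tilde R=R_1-R_0$ and $\tilde S=S_1-S_0$. For $t\in[0,1]$, let $R_t=R_0+t\tilde R$, $S_t=S_0+t\tilde S$ and $\Phi_t(\kappa)=\max(R_t-\kappa S_t)$. For every maximizer $p$, the number $-S_t(p)$ is a subgradient of the convex function $\Phi_t$ at $\kappa$. A convex function is differentiable outside a countable set, which proves the first assertion. It also shows that the integral in the lemma is the total variation of $\Phi_1-\Phi_0$ on $[0,\kappa_0]$.

Let $p_t(\kappa)$ now be the smallest maximizer. We claim that it is nondecreasing in $\kappa$. If $p'<p_t(\kappa)$, then $p_t(\kappa)$ is strictly better than $p'$ at $\kappa$. Since $S_t$ is nonincreasing, it remains strictly better at every $\kappa'>\kappa$. This proves the claim.

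The function $t\mapsto\Phi_t(\kappa)$ is convex and Lipschitz, and it has the subgradient
\[
h_t(\kappa)=\tilde R(p_t(\kappa))-\kappa\tilde S(p_t(\kappa))
\]
at $t$. Hence $\Phi_1(\kappa)-\Phi_0(\kappa)=\int_0^1h_t(\kappa)\,dt$. Let $0\le k_0<\dots<k_n\le\kappa_0$. For each $t$, the points $p_t(k_0),\dots,p_t(k_n)$ are in nondecreasing order, so
\[
\sum_{i=1}^n|h_t(k_i)-h_t(k_{i-1})|\le\TV(\tilde R)+\kappa_0\TV(\tilde S)+\kappa_0\sup|\tilde S| .
\]
Integrating in $t$ and taking the supremum over partitions proves the lemma.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Proposition~\ref{prop:stability}(ii) gives
\begin{equation}
\label{eq:gap}
0\le\Phi(\kappa)-\cJ_\kappa(p)\le2\sup|\cJ^N_\kappa-\cJ_\kappa|\le C(1+\kappa)\Delta_N,\qquad p\in\cP^N_\kappa .
\end{equation}
For any two premiums $p$ and $p^*$ we also have
\begin{equation}
\label{eq:identity}
\cJ_\kappa(p)-\cJ_\kappa(p^*)=(p-p^*)\ip{\m}{c_{p^*}}+\ip{\m}{(p-a)(c_p-c_{p^*})}-\kappa\big(S(p)-S(p^*)\big).
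\end{equation}

\emph{Part (i).} We first show that $U$ is strictly decreasing on $\cP_\kappa$. Suppose that $p^*<p$ both lie in $\cP_\kappa$ and $U(p)=U(p^*)$. Then $c_p=c_{p^*}$ almost everywhere by \eqref{eq:L1}. Since $p^*<p^{\max}$, we have $\ip{\m}{c_{p^*}}>0$, so the right side of \eqref{eq:identity} is positive. This is a contradiction.

Each $-S(p)$ with $p\in\cP_\kappa$ is a subgradient of $\Phi$ at $\kappa$. Hence $\Phi$ is not differentiable at any point of $\mathcal E$, and $\mathcal E$ is at most countable.

Let $\cP_\kappa=\{p^*\}$ and $d_N\to0$. By \eqref{eq:gap}, every limit point of a sequence $p^N\in\cP^N_\kappa$ maximizes $\cJ_\kappa$ on $[\underline p,\bar p]$. Such a point either equals $p^*$, or exceeds $p^{\max}$, in which case $p^*=p^{\max}$. Thus $U(p^N)\to U(p^*)$, and Proposition~\ref{prop:stability}(iii) gives $e_N(\kappa)\to0$.

\emph{Part (iii).} Let $0<\kappa\le\kappa_0$, $p^*\in\cP_\kappa$ and $p\in\cP^N_\kappa$. We have
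\[
0<\Phi(\kappa_0)\le\Phi(\kappa)\le R(p^*)\le\bar p\,\ip{\m}{c_{p^*}}.
\]
So $\ip{\m}{c_{p^*}}$ and $U(p^*)$ are bounded below by a positive constant, and
\[
|U(p)-U(p^*)|\le\frac{2|S(p)-S(p^*)|}{U(p^*)}\le C|S(p)-S(p^*)| .
\]
Solving \eqref{eq:identity} for $p-p^*$ and using \eqref{eq:L1} and \eqref{eq:gap}, we obtain
\begin{equation}
\label{eq:premium}
|p-p^*|\le C\big(\Delta_N+|S(p)-S(p^*)|\big)\le C\big(\Delta_N+|S^N(p)-S(p^*)|\big).
\end{equation}
Moreover, $\sup_\cZ|q^N_p-q_{p^*}|\le C(\Delta_N+|p-p^*|)$. Apply Lemma~\ref{lem:interp} to $(R,S)$ and $(R^N,S^N)$. With Proposition~\ref{prop:stability}(ii), it gives $\int_0^{\kappa_0}r_N\,d\kappa\le C\Delta_N$. Since $U$ is Lipschitz, Proposition~\ref{prop:stability}(iii) gives $e_N\le C(d_N+r_N)$, and the bound on $e_N$ follows.

\emph{Part (ii).} Let $\kappa_c=\inf\{\kappa\ge0:\Phi(\kappa)=0\}\in[0,\infty]$. We discard the single value $\kappa_c$. Note that $d_N\le C\sqrt{d_N}$, since $\cZ$ is bounded.

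If $\kappa>\kappa_c$, then $\Phi(\kappa)=0$ and
\[
\cJ_\kappa=\cJ_{\kappa_c}-(\kappa-\kappa_c)S\le-\tfrac12(\kappa-\kappa_c)U^2 .
\]
So $U=0$ on $\cP_\kappa$, and $U\le C\sqrt{\Delta_N}$ on $\cP^N_\kappa$ by \eqref{eq:gap}. Proposition~\ref{prop:stability} gives the claim.

Now let $\kappa<\kappa_c$ be a point at which the right derivative of $\Phi$ is differentiable. This derivative is monotone, so almost every $\kappa<\kappa_c$ qualifies. Then $\Phi$ is differentiable at $\kappa$, so $\cP_\kappa=\{p^*\}$, and for some $L>0$,
\[
\Phi(\kappa+h)\le\Phi(\kappa)-hS(p^*)+Lh^2
\]
for small $|h|$. Since $\Phi$ is Lipschitz, this holds for all real $h$ after increasing $L$. For any $p\in[\underline p,\bar p]$,
\[
\cJ_\kappa(p)=\cJ_{\kappa+h}(p)+hS(p)\le\Phi(\kappa)+h\big(S(p)-S(p^*)\big)+Lh^2 .
\]
Minimizing over $h$ gives $(S(p)-S(p^*))^2\le4L(\Phi(\kappa)-\cJ_\kappa(p))$. By \eqref{eq:gap}, $|S(p)-S(p^*)|\le C\sqrt{\Delta_N}$ on $\cP^N_\kappa$. The claim follows from \eqref{eq:premium} with $\kappa_0=\kappa$ and Proposition~\ref{prop:stability}.

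\section{Proofs in Section~\ref{sec:selection}}

\subsection{Proof of Theorem~\ref{thm:converse}}
\label{app:converse}

Since $\cJ_\kappa(p^{\min})<0\le\Phi(\kappa)$, the compact set $\cP_\kappa$ does not contain $p^{\min}$. Hence $V_*:=\min_{\cP_\kappa}V>0$. Put
\[
\bar p'=2\bar p+\ip{\m}{v^0},\qquad\alpha=\frac{\underline p}{12\bar p'} .
\]
Fix $p_0\in\cP_\kappa$ and write $V_0=V(p_0)$. We construct a type law near $\m$ for which $p_0$ is the only optimal premium. Throughout, $p$ ranges over $[0,\bar p']$.

\emph{Step 1: two auxiliary types.} Let $0<\omega\le V_*/4$. Choose types $z_1,z_2$ with
\[
(a,s,b,v^0)(z_1)=\Big(\frac{p_0}2,\frac{3p_0}4,0,\omega\Big),\qquad
(a,s,b,v^0)(z_2)=\Big(p_0+\frac{V_0}2,\frac{V_0}2,1,\omega\Big).
\]
For $z_1$, take $\theta=0$, $v=\omega$ and $\gamma=8\omega^2/(3p_0)$. For $z_2$, take $\theta=1$, $\gamma=\omega$ and $v^2=\omega(V_0/2-\omega)$. The other entries are copied from a fixed point of $\cZ$. Both types satisfy $a+s\le\bar p'$. We extend $q_p$ and $c_p$ to them by the same formulas, with the unperturbed function $V$, and put $\Psi_j(p)=(p-a(z_j))\,c_p(z_j)$.

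The function $\Psi_1$ is $1$-Lipschitz. Its derivative is at most $-1/3$ on $(p_0,5p_0/4)$, and it is constant beyond $5p_0/4$. Hence $\Psi_1(p)\le\Psi_1(p_0)-\alpha(p-p_0)$ for $p\ge p_0$.

Next,
\[
c_p(z_2)=\Pi\Big(\frac{p_0-p+V_0-V(p)}{V_0/2}\Big).
\]
Since $V$ is nondecreasing, $\Psi_2(p)=0$ for $p\ge p_0$. For $p=p_0-d$ with $d>0$,
\[
\Psi_2(p)\le-\Big(d+\frac{V_0}2\Big)\min\Big\{1,\frac{2d}{V_0}\Big\}\le-d .
\]
Therefore $\Psi=\Psi_1+2\Psi_2$ satisfies
\begin{equation}
\label{eq:corner}
\Psi(p)\le\Psi(p_0)-\alpha|p-p_0| .
\end{equation}

\emph{Step 2: the perturbed market.} Put $\nu=\delta_{z_1}+2\delta_{z_2}$ and $\tau=\omega\ip{\nu}{q_{p_0}}/V_0$, so that $0\le\tau\le3\omega/V_*\le3/4$. For $0<t\le(1-\rho)/2$, consider the finite measure
\[
\n_t=(1-t\tau)\m+t\nu .
\]
In this step, $C$ does not depend on $p_0$, $\omega$ or $t$. This is possible because the coefficients $(a,s,b)$ of $z_1,z_2$ do not involve $\omega$ and stay in a compact set on which $s>0$.

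Write $q(p,w)=\Pi((p-a+bw)/s)$ and $c(p,w)=1-q(p,w)$. The map $w\mapsto\ip{\n_t}{v^0q(p,w)}$ is a contraction with constant at most $\rho+4t\omega/V_0\le(1+\rho)/2$. Let $V_t(p)$ be its fixed point. At $w=V(p)$, the residual is
\[
\ip{\n_t}{v^0q_p}-V(p)=t\big(\omega\ip{\nu}{q_p}-\tau V(p)\big).
\]
It vanishes at $p_0$ by the choice of $\tau$, and it is $Ct\omega$-Lipschitz in $p$. Hence
\begin{equation}
\label{eq:Vt}
|V_t(p)-V(p)|\le Ct\omega|p-p_0| .
\end{equation}

Define
\[
H_t(p,w)=\ip{\n_t}{(p-a)c(p,w)}-\frac\kappa2\ip{\n_t}{v^0c(p,w)}^2,\qquad J_t(p)=H_t(p,V_t(p)).
\]
The function $H_t$ is $C$-Lipschitz in $w$. Put $D(p)=t\omega\ip{\nu}{c_p}-t\tau U(p)$. Then
\[
H_t(p,V(p))=\cJ_\kappa(p)+t\Psi(p)-\Big[t\tau R(p)+\kappa U(p)D(p)+\frac\kappa2D(p)^2\Big],
\]
and the bracket is $Ct\omega$-Lipschitz in $p$. By \eqref{eq:corner}, \eqref{eq:Vt} and the optimality of $p_0$,
\[
J_t(p)-J_t(p_0)\le-t(\alpha-C\omega)|p-p_0| .
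\]
We now fix $\omega$, independently of $p_0$ and $t$, so that $C\omega\le\alpha/2$.

\emph{Step 3: normalization.} The mass of $\n_t$ is $M=1+t(3-\tau)\in[1,1+3t]$. Let $\mathcal T_M$ be the map on types that replaces $(v^0)^2$ by $M(v^0)^2$ and $v^2$ by $v^2-(M-1)(v^0)^2$. It preserves $a$ and $s$, and it multiplies $v^0$ and $b$ by $\sqrt M$.

Let $\cZ_1$ be the compact set consisting of $\cZ$ and the types $z_1,z_2$ for all $p_0\in\cP_\kappa$. For a small $t_0\in(0,(1-\rho)/2]$, the set
\[
\cZ'=\bigcup_{1\le M\le1+3t_0}\mathcal T_M(\cZ_1)
\]
is a type space. Its premium interval lies in $[0,\bar p']$ and contains $\cP_\kappa$. For $t\le t_0$, let $\m_{t,p_0}=M^{-1}\n_t\circ\mathcal T_M^{-1}$, a probability measure on $\cZ'$.

Substitution in \eqref{eq:fixed} shows that the fixed point for $\m_{t,p_0}$ is $V_t(p)/\sqrt M$, and that the type $\mathcal T_M(z)$ retains $q(p,V_t(p))(z)$. The mean field objective of $\m_{t,p_0}$ is therefore $J_t/M$. Also $\cW(\m_{t,p_0},\m)\to0$ as $t\to0$, uniformly in $p_0$.

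\emph{Step 4: finite populations.} There are numbers $\varepsilon_N\to0$ such that every probability measure on $\cZ'$ is within $\cW$-distance $\varepsilon_N$ of an empirical measure of $N$ points of $\cZ'$. To see this, move the mass to a fine finite net and round the weights.

Choose $p_N\in\cK$ so that the set of limit points of $(p_N)$ is $\cK$, and put $t_N=(\varepsilon_N+1/N)^{1/2}$. For large $N$, let $\m^N$ be an empirical measure within $\varepsilon_N$ of $\m_{t_N,p_N}$. Then $\m^N\Rightarrow\m$. Apply Proposition~\ref{prop:stability} on $\cZ'$ with the mean field law $\m_{t_N,p_N}$. It shows that $\cJ^N_\kappa$ is uniformly within $Ct_N^2$ of the objective of that law. By Step~2, every $p^N\in\cP^N_\kappa$ satisfies
\[
\frac{\alpha t_N}{2(1+3t_0)}\,|p^N-p_N|\le2Ct_N^2 .
\]
Thus $|p^N-p_N|\to0$. Proposition~\ref{prop:stability}(iii), now with the law $\m$, gives $\cW(\Lambda^N_{p^N},\Lambda_{p_N})\to0$. The map $p\mapsto\Lambda_p$ is continuous by \eqref{eq:L1}, and the theorem follows.

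\subsection{Proof of Proposition~\ref{prop:expansion}}
\label{app:expansion}

Put $w_N=V^N(p_N)-V(p_N)$, which is $O(\Delta_N)$. Recall that $1/N\le\Delta_N\to0$. By \eqref{eq:dI}, uniformly on $\cZ$,
\[
I^N_{p_N}-I_{p_N}=\frac bs\,w_N+\frac{\beta I_p}N+o(\Delta_N).
\]
Let $\varepsilon_N=\sup|I^N_{p_N}-I_p|+\sup|I_{p_N}-I_p|$, which tends to zero. Let $D_N$ be the set of types for which $I_p$ is within $\varepsilon_N$ of $\{0,1\}$. Off $D_N$, the numbers $I_p$, $I_{p_N}$ and $I^N_{p_N}$ lie in the same component of $\mathbb R\setminus\{0,1\}$. Hence, uniformly on $\cZ$,
\[
q^N_{p_N}-q_{p_N}=\ind_{A_p}\Big(\frac bs\,w_N+\frac{\beta q_p}N\Big)+o(\Delta_N)+O(\Delta_N)\ind_{D_N}.
\]
By Assumption~\ref{ass:reg} and the portmanteau theorem, $\m^N(D_N)\to0$. Also, $A_p$ is an $\m$-continuity set. So for every continuous $g$,
\begin{equation}
\label{eq:linear}
\ip{\m^N}{g(q^N_{p_N}-q_{p_N})}=w_N\ip{\m}{\ind_{A_p}g\,b/s}+\frac1N\ip{\m}{\ind_{A_p}g\beta q_p}+o(\Delta_N).
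\end{equation}
Taking $g=v^0$ and using \eqref{eq:dV} gives
\begin{equation}
\label{eq:wN}
(1-K_p)w_N=\ip{\m^N-\m}{v^0q_{p_N}}+\frac1N\ip{\m}{\ind_{A_p}v^0\beta q_p}+o(\Delta_N).
\end{equation}

Since $\frac12((U^N)^2-U^2)=U(U^N-U)+O(\Delta_N^2)$ and $\ell_{p_N}\to\ell_p$ uniformly,
\[
(\cJ^N_\kappa-\cJ_\kappa)(p_N)=\ip{\m^N-\m}{\ell_{p_N}c_{p_N}}-\ip{\m^N}{\ell_p(q^N_{p_N}-q_{p_N})}-\frac\kappa{2N}\ip{\m}{(vc_p)^2}+o(\Delta_N).
\]
Apply \eqref{eq:linear} with $g=\ell_p$, for which the coefficient of $w_N$ is $\lambda_p(1-K_p)$, and then apply \eqref{eq:wN}. This gives the stated formula, with $\lambda_p$ in place of $\lambda_{p_N}$ in $\phi_{p_N}$. By Assumption~\ref{ass:reg} and dominated convergence, $\lambda_{p_N}\to\lambda_p$. The replacement therefore costs $o(\Delta_N)$.

\subsection{Proof of Theorem~\ref{thm:random}}
\label{app:random}

Let $Z_N(p)=\sqrt N\ip{\m^N-\m}{(1,a,v^0)q_p}\in\mathbb R^3$. Since $q_p$ is uniformly Lipschitz in $p$,
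\[
\mathbb E|Z_N(p)-Z_N(p')|^2\le C|p-p'|^2 .
\]
By Kolmogorov's tightness criterion and the central limit theorem, $Z_N$ converges in law in $C([\underline p,\bar p];\mathbb R^3)$ to a centered Gaussian process $Z$.

Because $q_{\bar p}\equiv1$, the variable $\sqrt N\ip{\m^N-\m}{\phi_p}$ is a linear combination of the coordinates of $Z_N(p)$ and $Z_N(\bar p)$. The coefficients are deterministic and continuous at each point of $\cP_\kappa$. The same combination of $Z(p)$ and $Z(\bar p)$ is a continuous version of $G$.

By \cite[Lemma~2.6]{KimPollard1990}, a Gaussian process with continuous paths on a $\sigma$-compact metric space, whose increments between distinct points have nonzero variance, almost surely attains its supremum at no more than one point. So \eqref{eq:nondeg} and compactness show that $\xi$ is well defined.

\emph{Part (i).} By Proposition~\ref{prop:stability}(i), the variables $(\m^N,Z_N,\sqrt N\Delta_N,p^N)$ are tight. Take a subsequence along which they converge in law. By Skorokhod's representation theorem, we may assume that they converge almost surely, to $(\m,Z,\Delta,p^\infty)$ say. By \eqref{eq:gap} and $\Phi(\kappa)>0$, we have $p^\infty\in\cP_\kappa$. Optimality in the two games gives
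\begin{equation}
\label{eq:compare}
(\cJ^N_\kappa-\cJ_\kappa)(p^N)\ge(\cJ^N_\kappa-\cJ_\kappa)(p),\qquad p\in\cP_\kappa .
\end{equation}
Multiply by $\sqrt N$ and apply Proposition~\ref{prop:expansion} pathwise to both sides. This yields $G(p^\infty)\ge G(p)$ for all $p\in\cP_\kappa$, so $p^\infty=\xi$. Hence the whole sequence $p^N$ converges in law to $\xi$. The joint convergence follows from $\cW(\Lambda^N_{p^N},\Lambda_{p^N})\le Cd_N\to0$ and the continuity of $p\mapsto\Lambda_p$.

\emph{Part (ii).} Let $O$ be an open interval with rational endpoints such that $\mathbb P(\xi\in O)>0$, and let $E_N=\{\cP^N_\kappa\subset O\}$. Apply (i) to the choice that takes the smallest point of $\cP^N_\kappa\setminus O$ when this set is nonempty, and $\min\cP^N_\kappa$ otherwise. This gives $\liminf\mathbb P(E_N)\ge\mathbb P(\xi\in O)>0$.

The event that infinitely many $E_N$ occur therefore has positive probability. It is invariant under finite permutations of the sample, so it has probability one by the Hewitt--Savage law. Intersecting over $O$ proves (ii).

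\emph{Part (iii).} For $p\ne p'$, the variable $G(p)-G(p')$ is centered, Gaussian and nondegenerate. Hence $\mathbb P(\xi=p)\le1/2$ for every $p$ when $\kappa\in\mathcal E$. Both claims follow from this and (ii).

\section{Proofs in Section~\ref{sec:examples}}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\emph{Part (i).} We make the demand touch a level curve of the objective exactly on $\cK$, in the spirit of the equal-revenue demand of monopoly pricing. For $j>0$, put $y_0=\sqrt{\kappa j}$ and
\[
g(y)=\frac2\kappa\Big(y-\sqrt{y^2-y_0^2}\Big),\qquad y\ge y_0 .
\]
This is the smaller root of $yg-\kappa g^2/4=j$. It is positive, strictly decreasing and strictly convex. Take $j$ so small that $y_0<\min\cK-1$ and that the tangent lines $L_u$ to $g$ at the points $u\in\cK-1$ satisfy $\max_uL_u(0)<1$. Define
\[
\bar c(y)=\max\Big\{0,\ 1-\frac y{y_0},\ \max_{u\in\cK-1}L_u(y)\Big\},\qquad y\ge0 .
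\]
This function is convex, is affine near $0$, vanishes for large $y$, and has $\bar c(0)=1$. Hence $\bar c(y)=\int(1-y/u)_+\,u\,\bar c''(du)$, where $u\,\bar c''(du)$ is a probability measure with compact support in $(0,\infty)$. If $1/\gamma$ has this law, then $\bar c$ is the function in \eqref{eq:gammafamily}.

For $0\le y<y_0$, we have $\cJ_\kappa(1+y)\le y^2/\kappa<j$. For $y\ge y_0$, we have $\bar c(y)\le g(y)\le2y/\kappa$, and the first inequality is an equality exactly on $\cK-1$. Since $c\mapsto yc-\kappa c^2/4$ is strictly increasing on $[0,2y/\kappa]$, it follows that $\cP_\kappa=\cK$.

\emph{Part (ii).} Here $\bar c(y)=1-3y/2$ on $[0,1/2]$ and $\bar c(y)=(1-y)^2/(2y)$ on $[1/2,1]$. On the first interval the objective is concave, with slope $3\kappa/16-1/2>0$ at the right endpoint. On the second, its derivative is
\[
(1-y)\Big[\frac\kappa8\Big(\frac1y-1\Big)^2\Big(\frac1y+1\Big)-1\Big].
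\]
The bracket decreases strictly from $3\kappa/8-1>0$ to $-1$. So there is a unique maximizer $y^*\in(1/2,1)$. The first-order condition gives $y^*-\kappa\bar c(y^*)/2=-\bar c(y^*)/\bar c'(y^*)>0$.

Put $\gamma^*=1/y^*$ and $\varepsilon=N^{-1/3}$. For large $N$, move the mass of $[\gamma^*-\varepsilon,\gamma^*+\varepsilon]$ to $\gamma^*$. The new law is within $\cW$-distance $\varepsilon^2$ of $\m$, and its average cession is
\[
\bar c(y)-\frac y2\big(\varepsilon-|1/y-\gamma^*|\big)_+^2 .
\]
Let $\m^N$ consist of the midpoint quantiles of the new law. It is within $1/N=\varepsilon^3$ of that law, so $d_N\le3\varepsilon^2$. By Proposition~\ref{prop:stability}, $\cJ^N_\kappa$ is within $O(\varepsilon^3)$ of the objective of the new law. In the variable $u$ defined by $1/y=\gamma^*+\varepsilon u$, we obtain
\[
\frac{\cJ^N_\kappa(1+y)-\Phi(\kappa)}{\varepsilon^2}\longrightarrow-k_1u^2-k_2(1-|u|)_+^2
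\]
locally uniformly, where $k_1\ge0$ and $k_2=\frac12y^*(y^*-\kappa\bar c(y^*)/2)>0$.

The limit has right derivative $2k_2>0$ at $0$, so $0$ does not maximize it. Hence no subsequence of finite-player maximizers has $u\to0$. It follows that $|y^N-y^*|\ge k_3\varepsilon$ for some $k_3>0$, all large $N$, and all $1+y^N\in\cP^N_\kappa$. Comparing mean retentions gives
\[
e_N(\kappa)\ge|\bar c(y^N)-\bar c(y^*)|-O(\varepsilon^2).
\]
Since $\bar c$ is monotone and $\bar c'(y^*)<0$, the right side is at least a positive multiple of $\varepsilon$ for large $N$.

\emph{Part (iii).} The first bound follows by projecting onto the type. For a point mass, the equilibrium cession is $s/(2s+\kappa(1+1/N)/2)$ in the finite game and $s/(2s+\kappa/2)$ in the mean field game. For $\kappa\le\kappa_0$, their difference is at least a positive multiple of $\kappa/N$.

\subsection{Proof of Theorem~\ref{thm:theta}}
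\label{app:theta}

By Remark~\ref{rem:profit}, $\Phi(\kappa)>0$, and so $\cP_\kappa\subset(a,a+s)$. For $p$ in this interval, write $y=p-a$, $Q_p=\ip{\m}{q_p}>0$, $\bar c_p=1-Q_p$ and $\rho_0=(v^0)^2/(\gamma s)$. Then $I_p=y/s+\rho_0Q_p\theta>0$, and
\[
c_p=\rho_0Q_p(\theta_p-\theta)_+,\qquad A_p=\{\theta<\theta_p\},\qquad\theta_p:=\frac{1-y/s}{\rho_0Q_p}>0 .
\]
The cutoff $\theta_p$ is continuous and strictly decreasing in $p$. Since $\theta$ has a density, Assumption~\ref{ass:reg} holds.

The margin $\ell_p=y-\kappa(v^0)^2\bar c_p$ does not depend on the type. Hence
\[
u_p:=\ell_p+\lambda_pv^0=\frac{\ell_p}{1-K_p},\qquad\phi_p=u_pc_p-\lambda_pv^0 .
\]
The map $(y,Q)\mapsto\ip{\m}{\min\{1,y/s+\rho_0Q\theta\}}$ is $C^1$ for $Q>0$. By the implicit function theorem, $dQ_p/dp=\m(A_p)/(s(1-K_p))$. Thus $\cJ_\kappa'(p)=\bar c_p-u_p\m(A_p)/s$, and
\begin{equation}
\label{eq:foc}
u_p=\frac{s\,\bar c_p}{\m(A_p)}>0,\qquad p\in\cP_\kappa .
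\end{equation}
For $p\in\cP_\kappa$, the fixed-point equation and \eqref{eq:foc} give
\[
(1-K_p)Q_p=1-\m(A_p)+\m(A_p)\frac ys\ge\m(A_p)\frac{\ell_p}s=(1-K_p)\bar c_p .
\]
So $\bar c_p\le1/2$ at every optimal premium.

\emph{Part (i).} We first show that $\chi$ is strictly increasing on $\cP_\kappa$. By \eqref{eq:phichi} and \eqref{eq:foc},
\[
-\chi(p)=\frac{v^2}\gamma\,\mathbb E\big[g_p(\theta)\mid\theta<\theta_p\big]+\frac{\kappa v^2}2\ip{\m}{c_p^2},\qquad
g_p(\theta)=\frac{y\bar c_p}s\,\theta+\rho_0\bar c_p(1-\bar c_p)\theta^2 .
\]
Let $p<p'$ lie in $\cP_\kappa$. Since $U$ is strictly decreasing on $\cP_\kappa$, we have $1/2\ge\bar c_p>\bar c_{p'}$. Also $y\bar c_p=\Phi(\kappa)+\kappa(v^0\bar c_p)^2/2$, and likewise at $p'$. Hence both coefficients of $g_p$ exceed those of $g_{p'}$. As $g_p$ is increasing and $\theta_p>\theta_{p'}$,
\[
\mathbb E[g_p(\theta)\mid\theta<\theta_p]\ge\mathbb E[g_p(\theta)\mid\theta<\theta_{p'}]\ge\mathbb E[g_{p'}(\theta)\mid\theta<\theta_{p'}] .
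\]
Moreover $\ip{\m}{c_p^2}>\ip{\m}{c_{p'}^2}$. Thus $\chi(p)<\chi(p')$.

For midpoint quantiles, $d_N\le2/N$, so $\Delta_N=O(1/N)$. The function $F^{-1}$ is Lipschitz, and its derivative $1/(f_\theta\circ F^{-1})$ has bounded variation. Hence the derivative of $\phi_p\circ F^{-1}$ has total variation bounded uniformly in $p$. The error of the midpoint rule is at most $N^{-2}$ times this total variation, so $\ip{\m^N-\m}{\phi_p}=O(N^{-2})$ uniformly in $p$.

Let $p^\infty$ be a limit point of $(p^N)$. It lies in $\cP_\kappa$ by \eqref{eq:gap}. Multiply \eqref{eq:compare} by $N$ and apply Proposition~\ref{prop:expansion}. This gives $\chi(p^\infty)\ge\chi(p)$ for all $p\in\cP_\kappa$, so $p^\infty=\max\cP_\kappa$.

\emph{Part (ii).} On the interval of premiums where $\theta_p\ge1$, the function $Q_p$ is affine and strictly increasing, so $\cJ_\kappa$ is strictly concave. This interval contains at most one optimal premium. Therefore $p\mapsto\theta_p\wedge1$ is a continuous injection of $\cP_\kappa$ into $(0,1]$.

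Fix $p_0\in\cP_\kappa$ and an open set $O\ni p_0$. Choose $\psi\in C^2[0,1]$ with $\psi(0)=\psi'(0)=\psi'(1)=0$ that equals $1$ at $\theta_{p_0}\wedge1$ and vanishes on the compact set $\{\theta_p\wedge1:p\in\cP_\kappa\setminus O\}$. The bounded function $h=\psi''/f_\theta$ has mean zero under $\m$, and integration by parts gives
\[
k(p):=\Cov_\m(\phi_p,h)=u_p\rho_0Q_p\,\psi(\theta_p\wedge1).
\]
By \eqref{eq:foc}, $k(p_0)>0$, while $k=0$ on $\cP_\kappa\setminus O$. Since $O$ may be chosen to exclude any other given optimal premium, \eqref{eq:nondeg} holds.

Realize $G(p)$ as $\mathbb G(\phi_p)$, where $\mathbb G$ is a centered Gaussian process indexed by $L^2(\m)$ with covariance $\Cov_\m$. Put $Y=\mathbb G(h)/\Var_\m(h)$. The process $G^\perp=G-kY$ is continuous and is uncorrelated with $Y$, hence independent of it. The event $k(p_0)Y>2\sup|G^\perp|$ therefore has positive probability. On this event, $G(p_0)>G(p)$ for all $p\in\cP_\kappa\setminus O$, so $\xi\in O$. Thus the law of $\xi$ has support $\cP_\kappa$.

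By Theorem~\ref{thm:random}(ii), almost surely every point of $\cP_\kappa$ is a limit point of $(p^N)$. Since $d_N\to0$ almost surely, \eqref{eq:gap} shows that there are no others.

\end{document}
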